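# Upper entropy beyond 2-monotone lower probabilities: a sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper entropy is a standard measure of the total uncertainty of a credal set. Vu, Destercke and Pichon showed that it can be computed in strongly polynomial time from an oracle for a 2-monotone lower probability. We determine how much of this result survives when the lower probability is only coherent. On a space of $n$ states, the best approximation factor achievable with polynomially many queries is $(1+o(1))\sqrt{2\pi\log n}$. A randomized algorithm attains this factor with $O(n\log n)$ queries by replacing the input with a possibility distribution. Any improvement of the constant $\sqrt{2\pi}$ requires $\exp(\exp(\Omega(\sqrt{\log n})))$ queries, and any constant factor requires $\exp(n^{\Omega(1)})$.

## 1 Introduction

A credal set describes partial knowledge by a convex set of probabilities, often specified through bounds on the probabilities of events. Its upper entropy is the largest Shannon entropy of its members. This quantity has an axiomatic justification (Klir, 2006), equals the minimax logarithmic loss (Walley, 1991; Grünwald and Dawid, 2004), and is used in classification (Abellán and Moral, 2005) and conformal prediction (Chau et al., 2026).

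Algorithms for it were given for belief functions (Meyerowitz et al., 1994) and then for 2-monotone lower probabilities (Abellán and Moral, 2006). Vu et al. (2026) proved that the 2-monotone case is strongly polynomial in the oracle model, and that a sorted possibility distribution takes linear time.

The basic consistency requirement on a lower probability, however, is coherence (Walley, 1991). This is weaker than 2-monotonicity, which can already fail for the envelope of two probabilities. One remedy is to replace a coherent model by a 2-monotone outer approximation (Montes et al., 2018, 2019), but the linear programs used for this read all $2^n$ values. To our knowledge, neither an approximation guarantee nor a query lower bound was known for the upper entropy of a coherent lower probability.

We determine how far the polynomiality result of Vu et al. extends to this class. Our contributions are as follows.

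- With $O(n\log n)$ queries, we construct an outer approximation by a possibility distribution whose expected upper entropy is at most $\sqrt{2\pi\log n}+O(\log\log n)$ times the true one (Section 3).
- We exhibit a belief function of upper entropy $\log n$ that polynomially many queries cannot distinguish from coherent models of upper entropy $O(\sqrt{\log n})$. For factors $\alpha$ between $C\log\log n$ and $\frac16\sqrt{\log n}$, where $C$ is an absolute constant, the query complexity is $\exp(n^{\Theta(1/\alpha)})$ (Section 4).
- We prove that the constant $\sqrt{2\pi}$ is optimal (Section 5).

The closest techniques come from combinatorial optimization, since coherent upper probabilities are fractionally subadditive. Making a random function agree with a public one on almost all queries is a standard method. It has been used for submodular functions (Feige et al., 2011; Svitkina and Fleischer, 2011) and for fractionally subadditive maximization (Mirrokni et al., 2008; Filmus et al., 2018). The latter bounds hide a set of large value, whereas we must hide constraints that lower the entropy of an entire credal set. Our algorithm uses the classical outer approximation along a chain of events (Dubois and Prade, 1990; Montes et al., 2019). What is new there is the choice of the chain and its analysis.

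## 2 Preliminaries

### 2.1 Coherent lower probability

The space $\Omega$ has $n\ge3$ states and logarithms are natural. We write $x(A)=\sum_{i\in A}x_i$, and $\lambda_A$ for the uniform probability on $A$. Instead of a lower probability $\mu$ we use its dual $\nu(A)=1-\mu(\Omega\setminus A)$, since a query to one is a query to the other. The credal set $\mathcal P(\nu)$ consists of the probabilities $p$ with $p(A)\le\nu(A)$ for all $A$. Recall that $\mu$ is 2-monotone exactly when $\nu$ is submodular.

**Definition 1.** The functions $\mu$ and $\nu$ are *coherent* if every event $A$ has some $p\in\mathcal P(\nu)$ with $p(A)=\nu(A)$.

**Remark 1.** The upper envelope $\nu(A)=\max_{p\in K}p(A)$ of a nonempty compact set $K$ of probabilities is coherent. The set $\mathcal P(\nu)$ can be larger than the convex hull of $K$, so our lower bounds must control more than the members of $K$.

Two submodular cases will appear. A *plausibility function*, the dual of a belief function, gives the probability that a nonempty random set meets $A$. A *possibility measure* $\Pi$ gives the largest degree of a state of $A$, for degrees in $[0,1]$ with maximum $1$.

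**Example 1.** Let $\nu$ be the upper envelope of $(0.6,0.2,0.1,0.1)$ and $(0.4,0.4,0.2,0)$. It is not submodular, as
$$\nu(\{2,4\})+\nu(\{3,4\})=0.6<0.7=\nu(\{2,3,4\})+\nu(\{4\}).$$
Even with exact minimizations, the decomposition algorithm used by Vu et al. finds the chain $\emptyset\subset\{3,4\}\subset\Omega$ and returns $(0.4,0.4,0.1,0.1)$. This violates the bound $\nu(\{2,4\})=0.4$.

### 2.2 Upper entropy

Let $H(p)=-\sum_ip_i\log p_i$ and $\mathrm{UE}(\nu)=\max_{p\in\mathcal P(\nu)}H(p)$. Gibbs' inequality states that, for every real vector $\beta$,
$$H(p)\le\sum_ip_i\beta_i+\log\sum_ie^{-\beta_i}.\tag{1}$$

Write $h=\mathrm{UE}(\nu)$, let $p^*$ be the maximizer, and put $c_i=-\log p_i^*$, with the convention $0\cdot\infty=0$. The derivative of $H$ at $p^*$ towards $p$ is $\sum_ip_ic_i-h$. This gives the well-known optimality condition
$$\sum_ip_ic_i\le h\qquad\text{for all }p\in\mathcal P(\nu).\tag{2}$$
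The set $C_u=\{i:c_i<u\}$ has at most $e^u$ states.

**Definition 2.** An *$\alpha$-approximation* is a randomized algorithm that, given an oracle for any coherent $\nu$, returns a number in $[\mathrm{UE}(\nu),\alpha\,\mathrm{UE}(\nu)]$ with probability at least $2/3$.

Our lower bounds count worst-case queries. They allow exact answers and unlimited computation.

## 3 Approximating upper entropy via possibility distributions

Algorithm 1 removes states one at a time and records the upper probability of what remains.

> **Algorithm 1: Random peeling**
>
> **Input:** a coherent $\nu$ on $\Omega$.
>
> 1. Take $i_1$ minimizing $\nu(\Omega\setminus\{i_1\})$. Set $U_0=\Omega$, $s_0=1$ and $U_1=\Omega\setminus\{i_1\}$.
> 2. For $k=1,\dots,n-1$:
>    - Set $s_k=\nu(U_k)$. Draw a uniform ordering of $U_k$ and a uniform $\tau\in[0,1)$.
>    - Let $i_{k+1}$ be the last state of the shortest prefix $A$ with $\nu(A)>\tau s_k$. If $s_k=0$, take any state of $U_k$.
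>    - Set $U_{k+1}=U_k\setminus\{i_{k+1}\}$.
> 3. Let $\Pi$ give possibility degree $s_k$ to $i_{k+1}$, for $0\le k<n$. Return $\mathrm{UE}(\Pi)$.

Since $\nu$ is monotone, binary search finds each prefix with $O(\log n)$ queries. The degrees are already sorted, so Step 3 takes linear time by Algorithm 3 of Vu et al. (2026), after discarding zero degrees.

For $U\subseteq\Omega$, let $\varphi^U$ be the Shapley value (Shapley, 1953) of $\nu$ restricted to $U$. That is, $\varphi^U_i$ is the expected increase of $\nu$ when $i$ arrives in a uniform ordering of $U$. Then $\varphi^U(U)=\nu(U)$, and when $s_k>0$, Step 2 removes $i$ with probability $\varphi_i^{U_k}/s_k$.

Without submodularity, the Shapley value need not respect the bounds given by $\nu$. It nevertheless puts little weight on states that are unlikely under $p^*$.

**Lemma 1.** *For all $U\subseteq\Omega$ and $u>0$,*
$$\varphi^U(U\setminus C_u)\le(h+\nu(U))\,I(u),\qquad\text{where } I(u)=\sqrt{\frac{\pi}{2u}}+\frac1u.$$

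The proof, in Appendix A, thins $U$ at random and turns (2) into a differential inequality for the expected upper probability. The next lemma, proved in Appendix B, bounds the output in terms of the degrees.

**Lemma 2.** *Let $i_1,\dots,i_n$ be any ordering. Let $\Pi$ give degree $s_k$ to $i_{k+1}$, where $1=s_0\ge s_1\ge\cdots$ and $s_1=\nu(\Omega\setminus\{i_1\})\le2h$. Then*
$$\mathrm{UE}(\Pi)\le6h+\sum_{k=2}^{n-1}\frac{s_k}{k}\Big(1+\frac2{\log k}\Big).$$

**Proposition 1.** *Algorithm 1 runs in polynomial time and makes $O(n\log n)$ queries. It always has $\Pi\ge\nu$, hence $\mathrm{UE}(\Pi)\ge\mathrm{UE}(\nu)$, and*
$$\mathbb E\,\mathrm{UE}(\Pi)\le\Big(\sqrt{2\pi\log n}+O(\log\log n)\Big)\mathrm{UE}(\nu).$$

*Proof.* For $A\ne\emptyset$, take the largest $k$ with $A\subseteq U_k$. Then $\nu(A)\le s_k=\Pi(A)$.

Every state except possibly one has $c_i\ge\log2$. By (2) and Step 1, $s_k\le s_1\le h/\log2\le2h$ for all $k\ge1$. Lemma 1 therefore gives, for $j\ge1$,
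$$s_j\le(h+s_j)I(u)+2h\Pr(i_{j+1}\in C_u\mid U_j).$$
Take expectations and sum over $j=1,\dots,k$. The $s_j$ are nonincreasing, and at most $e^u$ removed states belong to $C_u$. Hence, when $I(u)<1$,
$$(1-I(u))\,\mathbb Es_k\le hI(u)+2he^u/k.$$
Choose $e^u=k/\log k$ for large $k$, and use $s_k\le2h$ for bounded $k$. For all $k\ge2$ we obtain
$$\mathbb Es_k\le h\left(\sqrt{\frac{\pi}{2\log k}}+O\Big(\frac1{\log k}\Big)\right).$$
The result follows from Lemma 2, because
$$\sum_{k=2}^n\frac1{k\sqrt{\log k}}=2\sqrt{\log n}+O(1)\quad\text{and}\quad\sum_{k=2}^n\frac1{k\log k}=O(\log\log n).\qquad\square$$

Fix $\varepsilon\in(0,1)$. By Markov's inequality, the smallest output of $O(1/\varepsilon)$ independent runs is a $(1+\varepsilon)\sqrt{2\pi\log n}$-approximation for large $n$.

## 4 Hardness of computing upper entropy

### 4.1 Hidden sets

We use the standard indistinguishability argument.

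**Lemma 3.** *Let $\nu_0$ be fixed and $\nu_1$ random, with $\Pr(\nu_1(E)\ne\nu_0(E))\le\xi$ for every event $E$. An algorithm that accepts $\nu_0$ and rejects every realization of $\nu_1$, each with probability at least $2/3$, needs at least $1/(3\xi)$ queries.*

*Proof.* Fix the coins of an algorithm making at most $Q$ queries. Its queries on $\nu_0$ do not depend on $\nu_1$. With probability at least $1-Q\xi$ they receive the same answers from $\nu_1$, and the output is then the same. Averaging over the coins gives $Q\xi\ge1/3$. $\square$

Fix $M\ge1$ and $0<\eta\le1/8$. A *hidden set* $T$ of density $\rho$ in a set $V$ contains each state of $V$ independently with probability $\rho$. Given a family of hidden sets in $V$, call $A\subseteq V$ *typical* if each of them satisfies
$$\big|\,|A\cap T|-\rho|A|\,\big|\le\tfrac\eta3\max\{\rho|A|,M\}.\tag{3}$$
For a fixed $A$ and one hidden set, Chernoff's bound shows that (3) fails with probability at most $2e^{-\eta^2M/27}$.

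A *profile* is a convex nonincreasing function $g:[0,\infty)\to(0,\infty)$ with
$$2|g'|\le g\qquad\text{and}\qquad g\ge2\eta\,g(0),\tag{4}$$
where $g'$ is the right derivative. For nonempty $A\subseteq V$, put $\ell(A)=\log(|V|/|A|)$ and $F(A)=g(\ell(A))$. Put $F(\emptyset)=0$.

**Lemma 4.** *Let $B\subseteq V$ be nonempty and $\ell=\ell(B)$.*

*(a) The **plain vector** $w=g(\ell)\lambda_B$ satisfies $w(B)=F(B)$, and $w(A)\le F(A)$ for all $A\subseteq V$.*

*(b) Suppose that $B$ is typical and $T$ is a hidden set with $\rho|B|\ge M$. Put $\delta=|g'(\ell)|/(1-4\eta)$. The **concentrated vector***
$$w=(g(\ell)-\delta)\lambda_{B\cap T}+\delta\lambda_B$$
*is nonnegative and satisfies $w(B)=F(B)$, and $w(A)\le F(A)$ for all typical $A$.*

The proof is in Appendix C. The lemma says that when $g$ varies slowly, almost all the mass can be moved into $T$ without changing the answer to any typical query.

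### 4.2 Imitating a belief function

**Proposition 2.** *Let $6\le L\le\frac12\log(n-1)$. There is a plausibility function $\nu_0$ with $\mathrm{UE}(\nu_0)=\log n$ such that distinguishing it from the coherent $\nu$ with*
$$\mathrm{UE}(\nu)\le2L+2+\frac{3\log n}{L}$$
*takes at least $\frac1{12}\exp\big(e^L/(27(L+3)^2)\big)$ queries.*

*Proof.* Write $\Omega=V\cup\{\omega\}$ with $|V|=n-1$, and set
$$M=e^L,\qquad\eta=\frac1{2+\log(1+e^L)},\qquad g(\ell)=\eta\big(2+\log(1+e^{L-\ell})\big).$$
This is a profile, since it is convex and decreasing with $g(0)=1$, $g\ge2\eta$ and $|g'|\le\eta$. Let $\nu_0(E)=1$ if $\omega\in E$, and $\nu_0(E)=F(E)$ otherwise.

For $y=|A|/|V|$ we have
$$\log(1+e^Ly)=\int_0^\infty(1-e^{-ty})\exp(-te^{-L})\,\frac{dt}t.$$
Here $1-e^{-ty}$ is the probability that $A$ meets a random subset of $V$ of density $1-e^{-t/|V|}$. So $F$ is a nonnegative combination of the indicators $\mathbf 1[A\cap S\neq\emptyset]$ over nonempty $S\subseteq V$, with total weight $F(V)=1$. Adding $\omega$ to every $S$ shows that $\nu_0$ is a plausibility function. Lemma 4(a) gives $F(A)\ge y$, so $\lambda_\Omega\in\mathcal P(\nu_0)$ and $\mathrm{UE}(\nu_0)=\log n$.

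Draw one hidden set $T$ of density $e^{2L}/|V|$. If $V$ is not typical, let $\nu_1$ be the point mass at $\omega$. Otherwise take the zero vector and, for every nonempty typical $B$, its concentrated vector if $\ell(B)\le L$ and its plain vector if $\ell(B)>L$. Complete each vector to a probability by adding mass at $\omega$, and let $\nu_1$ be the upper envelope.

By Lemma 4, $\nu_1(E)=\nu_0(E)$ whenever $V$ and $E\cap V$ are typical. Thus Lemma 3 applies with $\xi=4e^{-\eta^2M/27}$, where $\eta\ge1/(L+3)$.

It remains to bound $\mathrm{UE}(\nu_1)$ when $V$ is typical. Every chosen vector has mass at most $3\eta$ outside $T$, so $\nu_1(V\setminus T)\le3/L$. Also $|T|+1\le2e^{2L}$. Conditioning on the event $V\setminus T$, every $p\in\mathcal P(\nu_1)$ has
$$H(p)\le\log2+\log(2e^{2L})+\frac3L\log n.\qquad\square$$

Take $L=\sqrt{\log n}$. With high probability, any polynomial-time exact algorithm for the 2-monotone case then returns $\log n$ on a coherent input whose upper entropy is $O(\sqrt{\log n})$. Moreover, polynomially many queries cannot guarantee an additive error of $(\frac12-\varepsilon)\log n$, while the constant answer $\frac12\log n$ has error at most $\frac12\log n$.

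**Proposition 3.** *Let $n$ be large and $1\le\alpha\le\frac16\sqrt{\log n}$. Every $\alpha$-approximation needs $\exp(n^{1/(5\alpha)})$ queries. If also $\alpha\ge C\log\log n$ for a suitable absolute constant $C$, then $\exp(n^{O(1/\alpha)})$ queries suffice.*

*Proof.* For the lower bound, apply Proposition 2 with $L=(\log n)/(4\alpha)$. An $\alpha$-approximation separates the two cases, since $\frac12\log n+2\alpha+12\alpha^2<\log n$. The query bound exceeds $\exp(e^{4L/5})$ for large $n$.

For the upper bound, query all events that omit at most $k$ states. Every ordering then gives a possibility measure $\Pi\ge\nu$, with $s_j=\nu(U_j)$ for $j\le k$ and $s_j=s_k$ afterwards. Return the least $\mathrm{UE}(\Pi)$. For the ordering by decreasing $p^*_i$, all states of $U_j$ have $c_i\ge\log(j+1)$, so (2) gives $s_j\le h/\log(j+1)$ for $1\le j\le k$. By Lemma 2, the factor is $O(\log\log n+\log n/\log k)$. Take $k=\lceil n^{C'/\alpha}\rceil$ with $C'$ a large enough constant. $\square$

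## 5 Optimality of the constant

**Proposition 4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that, for all large $n$, every $(1-\varepsilon)\sqrt{2\pi\log n}$-approximation needs at least $\exp(\exp(c\sqrt{\log n}))$ queries.*

We refine the previous construction in three ways. A Gaussian profile matches Lemma 1. Blocks of different sizes match the sum in Lemma 2. Finally, auxiliary states deal with the difficulty in Remark 1, by making one linear inequality a consequence of bounds on events.

### 5.1 Blocks

Fix an integer $m\ge3$ and let $\sigma$ be a large integer. Throughout this section and its appendices, "large" and $o(1)$ refer to $\sigma\to\infty$ with $m$ fixed. Set
$$J=m^3+m,\qquad b=\frac1{10(J+1)},\qquad\theta=\frac{b\sigma}{1+3/m},\qquad\eta=\sigma^{-2},\qquad M=\lfloor e^{\theta/(3m)}\rfloor.$$
For $a=1,\dots,m$, let $u_a=am^2\sigma^2$ and let $V_a$ be a block of $\lceil e^{u_a}\rceil$ states. The space is the disjoint union of $V=V_1\cup\dots\cup V_m$, an auxiliary set $R$ of $M^2$ states, and one state $\omega$.

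The Gaussian Mills ratio $\gamma(t)=\int_0^\infty e^{-ts-s^2/2}\,ds$ is convex and decreasing. Directly from the integral,
$$\gamma(0)=\sqrt{\pi/2},\qquad t\gamma(t)+|\gamma'(t)|=1,\qquad\gamma(t)\le1/t,\qquad|\gamma'(t)|\le1/t^2.\tag{5}$$
On $V_a$ we use
$$g_a(\ell)=\frac\theta{\sqrt{u_a}}\Big(\gamma\big(\ell/\sqrt{u_a}\big)-\gamma(m)\Big)_++\frac\theta{u_a}.$$
Let $F_a$ be its set function, and put $F(A)=\max_aF_a(A\cap V_a)$. For large $\sigma$,
$$g_a(0)\le\frac{2\theta}{\sqrt{u_a}}\le\frac{2\theta}{m\sigma}\le b.\tag{6}$$

In each $V_a$, draw hidden sets $T_{a,j}$ of density $Me^{j\sigma}/|V_a|$, for $j=1,\dots,m^3$. These densities are less than $1$ for large $\sigma$. Let $\mathcal W$ consist of the zero vector and one vector for each $a$ and each nonempty typical $B\subseteq V_a$:

- if $\ell(B)\ge m\sqrt{u_a}$, its plain vector;
- otherwise, its concentrated vector for $T_{a,j}$, where $j=\lfloor\ell(B)/\sigma\rfloor+1$.

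In the second case $j\le m^3$ and $\rho|B|=Me^{j\sigma-\ell(B)}\ge M$, as Lemma 4 requires.

The *level* of $i\in V_a$ is the least $j$ with $i\in T_{a,j}$, or $u_a/\sigma$ if there is no such $j$. There are $J$ possible levels, all positive integers. Let $X_k$ be the set of states of level $k$. Sums over $k$ below range over the possible levels.

**Lemma 5.** *For large $\sigma$, each $g_a$ is a profile, and every $w\in\mathcal W$ satisfies*
$$\sum_kk\,w(X_k)\le b.\tag{7}$$

The proof, in Appendix D, rests on the second identity in (5).

### 5.2 Auxiliary states

Give each state of $R$ an independent random label. For each possible level $k$ there are $k$ labels $(k,1),\dots,(k,k)$, each of probability $1/((J+1)k)$. One further label $*$ has probability $1/(J+1)$. Write $q_e$ for the probability of label $e$ and $R_e$ for its class. These classes are the hidden sets in $R$.

For $d\in\{2,8\}$, let $Z_d$ be the set of probabilities on $R$ with all entries at most $d/|R|$. For $D\subseteq R$, the largest value of $z(D)$ over $Z_d$ is $\min\{1,d|D|/|R|\}$. The next lemma, proved in Appendix E, shows that prescribing the masses of the classes is invisible to typical queries.

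**Lemma 6.** *Let $\sigma$ be large, and let $R$ and $D\subseteq R$ be typical. Let the numbers $t_e\in[1.6q_e,2.4q_e]$ sum to $2$. There are $z\in Z_2$ and $z'\in Z_8$, each giving $D$ the largest possible mass, with $(z+z')(R_e)=t_e$ for every $e$.*

### 5.3 The two credal sets

Both models are upper envelopes of probabilities of the form
$$p=w+\tfrac14(z+z')+\big(\tfrac12-w(V)\big)\lambda_{\{\omega\}},\qquad z\in Z_2,\ z'\in Z_8.\tag{8}$$
These are probabilities by (6).

For the public model $\nu_0$, let $w$ range over zero and all plain vectors of all blocks. By Lemma 4(a), with $y=|E\cap R|/|R|$,
$$\nu_0(E)=\frac{\min\{1,2y\}+\min\{1,8y\}}4+\begin{cases}F(E\cap V),&\omega\notin E,\\ 1/2,&\omega\in E.\end{cases}\tag{9}$$

**Lemma 7.** *For large $\sigma$,*
$$\mathrm{UE}(\nu_0)\ge2\theta\Big(\sqrt{\pi/2}-\frac2m\Big)\Big(1-\frac1{\sqrt m}\Big)\sqrt{u_m}.$$

The proof is in Appendix F.

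Call an event typical if its intersections with $R$ and with every block are typical. If $\Omega$ is not typical, let $\nu_1$ be the point mass at $\omega$. Otherwise, let $\nu_1$ be the upper envelope of the probabilities (8) with $w\in\mathcal W$ and
$$p(R_{(k,j)})=\tfrac12q_{(k,j)}-w(X_k)\ \ \text{for all }(k,j),\qquad p(R_*)=\tfrac12q_*+\sum_kk\,w(X_k).\tag{10}$$
By (7) and the choice of $b$, the prescribed numbers $t_e=4p(R_e)$ lie in $[1.6q_e,2.4q_e]$ and sum to $2$. Lemma 6 therefore applies for every $w\in\mathcal W$. In particular, the defining set is nonempty and compact, and $\nu_1$ is coherent.

*Proof of Proposition 4.* Suppose first that $\Omega$ and $E$ are typical. Lemma 4 and (9) give $\nu_1(E)\le\nu_0(E)$. For equality, take $w=0$ if $\omega\in E$ or $E\cap V=\emptyset$. Otherwise take the vector of $E\cap V_a$ for a block attaining $F(E\cap V)$. Then choose $z,z'$ by Lemma 6 with $D=E\cap R$.

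There are $O_m(\sigma)$ hidden sets. So for every fixed $E$ and large $\sigma$,
$$\Pr(\nu_1(E)\ne\nu_0(E))\le O_m(\sigma)\,e^{-M/(27\sigma^4)}\le\tfrac13e^{-\sqrt M}.\tag{11}$$

We next bound $\mathrm{UE}(\nu_1)$, and may assume that $\Omega$ is typical. By (7), (8) and (10), every probability defining $\nu_1$ satisfies
$$p(X_k\cup R_{(k,j)})\le\tfrac12q_{(k,j)},\qquad p(R_*)\le\tfrac12q_*+b,\qquad p(\Omega\setminus R)\le\tfrac12.$$
These are bounds on events, so they hold for **every** $p\in\mathcal P(\nu_1)$. Summing the first two over all labels gives $\sum_kk\,p(X_k)+p(R)\le\frac12+b$. The third then gives $\sum_kk\,p(X_k)\le b$.

Since the blocks are typical, $|X_k|\le2mMe^{k\sigma}$ for $k\le m^3$. The same bound holds for $k=u_a/\sigma$, because then $X_k\subseteq V_a$. Apply (1) with $\beta_i=k\sigma$ on $X_k$ and $\beta_i=0$ outside $V$. For large $\sigma$,
$$\mathrm{UE}(\nu_1)\le\sigma b+\log(2mMJ+M^2+1)\le\sigma b+3\log M\le(1+4/m)\,\theta.\tag{12}$$

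The construction has at most $e^{u_m+1}$ states for large $\sigma$. Given $n$, take the largest $\sigma$ with $u_m+1\le\log n$, and pad the space with states of probability zero. Then $u_m=(1-o(1))\log n$. The ratio between the bounds in Lemma 7 and (12) is
$$\frac{(\sqrt{2\pi}-4/m)(1-m^{-1/2})}{1+4/m}\,(1-o(1))\sqrt{\log n}.$$
Choose $m$ so that this exceeds $(1-\varepsilon)\sqrt{2\pi\log n}$ for large $n$. An approximation with that factor separates $\nu_0$ from $\nu_1$. By Lemma 3 and (11), it needs $e^{\sqrt M}$ queries, and $\log M=\Theta_m(\sigma)=\Theta_m(\sqrt{\log n})$. $\square$

**Remark 2.** The upper entropy of any outer approximation is an upper bound on $\mathrm{UE}(\nu)$. Proposition 4 therefore applies to every method that builds one from polynomially many queries. For the worst-case entropy ratio, general 2-monotone outer approximations are asymptotically no better than the possibility distribution of Algorithm 1.

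## 6 Conclusion

The polynomial computability of upper entropy does not extend from 2-monotone to coherent lower probabilities. What remains is an approximation factor of $(1+o(1))\sqrt{2\pi\log n}$. Nearly linearly many queries attain it, and no polynomial number of queries improves its leading constant.

These results are asymptotic and concern the oracle model, so they do not exclude better algorithms for particular explicit representations. We leave open whether a deterministic algorithm attains the same constant, and the exact query complexity of factors below the order $\log\log n$.

## Appendix A. Proof of Lemma 1

Put $s=\nu(U)$. Give the states of $U$ independent exponential lifetimes of mean one, and let $A_\ell$ be the set alive at time $\ell$. Define $G(\ell)=\mathbb E\,\nu(A_\ell)$ and
$$d_i(\ell)=\mathbb E\big[\nu(A_\ell)-\nu(A_\ell\setminus\{i\})\big]=e^{-\ell}\,\mathbb E\big[\nu(A_\ell\cup\{i\})-\nu(A_\ell\setminus\{i\})\big]\ge0.$$
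Then $G(0)=s$ and $G'=-\sum_{i\in U}d_i$. Sorting by decreasing lifetime gives a uniform ordering, so conditioning on the lifetime of $i$ yields $\varphi_i^U=\int_0^\infty d_i$. This is the formula of Owen (1972).

Fix $0\le\ell<u$ and $A\subseteq U$. By coherence, some $p\in\mathcal P(\nu)$ has $p(A)=\nu(A)$. For $i\in A$,
$$p_i=p(A)-p(A\setminus\{i\})\ge\nu(A)-\nu(A\setminus\{i\}).$$
This is a coordinatewise form of the self-bounding property of fractionally subadditive functions (see Vondrák, 2010). Every state also satisfies
$$c_i\ge\ell-(\ell-c_i)_++(u-\ell)\,\mathbf 1[i\notin C_u].$$
Multiply by $p_i$, sum over $A$, and use (2) and $c\ge0$:
$$h\ge\ell\,\nu(A)-s\max_{i\in A}(\ell-c_i)_++(u-\ell)\sum_{i\in A\setminus C_u}\big(\nu(A)-\nu(A\setminus\{i\})\big),$$
where an empty maximum is zero.

Now take $A=A_\ell$. A union bound gives
$$\mathbb E\max_{i\in A_\ell}(\ell-c_i)_+=\int_0^\ell\Pr(A_\ell\cap C_{\ell-t}\ne\emptyset)\,dt\le\int_0^\ell e^{\ell-t}e^{-\ell}\,dt\le1.$$
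Writing $d=\sum_{i\in U\cap C_u}d_i$, we obtain
$$-G'(\ell)+\frac{\ell}{u-\ell}\,G(\ell)\le\frac{h+s}{u-\ell}+d(\ell).$$

Let $W(\ell)=e^\ell(1-\ell/u)^u$. It satisfies $W(0)=1$, $W(u)=0$ and
$$W'=-\frac{\ell W}{u-\ell},\qquad\frac{W}{u-\ell}=\frac{W-W'}u,\qquad 0\le W(\ell)\le e^{-\ell^2/(2u)}.$$
Multiplying the differential inequality by $W$ gives $-(WG)'\le(h+s)(W-W')/u+d$. Integrating over $[0,u)$ yields
$$s\le(h+s)\,\frac{\sqrt{\pi u/2}+1}{u}+\varphi^U(U\cap C_u).$$
The lemma follows because $\varphi^U(U)=s$. $\square$

## Appendix B. Proof of Lemma 2

Let $p\in\mathcal P(\Pi)$ and $U_k=\{i_{k+1},\dots,i_n\}$, so that $p(U_k)\le s_k$. With $r=p(U_1)$ and $H_2$ the binary entropy,
$$H(p)=H_2(r)+rH(p(\cdot\mid U_1)).$$
If $s_1\le1/2$, then $H_2(r)\le H_2(s_1)\le h$, since some member of $\mathcal P(\nu)$ gives $U_1$ mass exactly $s_1$. If $s_1>1/2$, then $h>1/4$ and $H_2(r)\le\log2\le3h$.

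Put $\beta_k=\log(3k\log^2k)$ for $k\ge2$, so that $\sum_{k\ge2}e^{-\beta_k}\le1$. By (1) and summation by parts,
$$rH(p(\cdot\mid U_1))\le\sum_{k=2}^np_{i_k}\beta_k=\beta_2\,p(U_1)+\sum_{k=2}^{n-1}(\beta_{k+1}-\beta_k)\,p(U_k).$$
Finally, $0<\beta_2<3/2$ and $0\le\beta_{k+1}-\beta_k\le\frac1k\big(1+\frac2{\log k}\big)$. $\square$

## Appendix C. Proof of Lemma 4

Both vectors are supported on $B$ and have mass $g(\ell)$. In (b), the set $B\cap T$ is nonempty by (3), and $\delta\le2|g'(\ell)|\le g(\ell)$. The claimed inequalities are immediate if $A=\emptyset$ or $|A|\ge|B|$.

Let $r=|A|/|B|\in(0,1)$. Integrating $(\log g)'\ge-1/2$ gives
$$F(A)=g(\ell+\log(1/r))\ge\sqrt r\,g(\ell).\tag{13}$$
Since $\lambda_B(A)\le r$, this proves (a).

For (b), typicality and $\rho|B|\ge M$ give
$$\lambda_{B\cap T}(A)\le\frac{|A\cap T|}{|B\cap T|}\le\frac{r+\eta/3}{1-\eta/3}\le r+\eta.$$
Hence $w(A)\le(r+\eta)g(\ell)$. We distinguish three cases.

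1. If $r<\eta$, then $w(A)\le2\eta\,g(0)\le F(A)$ by (4).
2. If $\eta\le r\le1-4\eta$, then $r+\eta\le\sqrt r$, because the concave function $\sqrt r-r$ is at least $\eta$ at both endpoints. Apply (13).
3. If $r>1-4\eta$, then $\log(1/r)\le(1-r)/(1-4\eta)$. Using $\lambda_{B\cap T}(A)\le1$ and the convexity of $g$,
$$w(A)\le g(\ell)-\delta(1-r)\le g(\ell)-|g'(\ell)|\log(1/r)\le F(A).\qquad\square$$

## Appendix D. Proof of Lemma 5

The function $g_a$ is convex, nonincreasing and at least $\theta/u_a$. Put $t=\ell/\sqrt{u_a}$, so that $|g_a'(\ell)|\le\theta|\gamma'(t)|/u_a$.

If $t\ge2$, then $|g_a'(\ell)|\le\theta/(4u_a)$ by (5). If $t<2$, then $|g_a'(\ell)|\le\theta/u_a$, while $g_a(\ell)\ge\theta(\gamma(2)-\gamma(3))/\sqrt{u_a}$. In both cases $2|g_a'|\le g_a$ for large $\sigma$. By (6), $2\eta\,g_a(0)\le4\theta/(m\sigma^3)\le\theta/u_m$ for large $\sigma$. So $g_a$ is a profile.

Every state of $V_a$ has level at most $u_a/\sigma$. A plain vector in $\mathcal W$ has mass $\theta/u_a$, so it satisfies $\sigma\sum_kk\,w(X_k)\le\theta$.

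For a concentrated vector, the states of $T_{a,j}$ have level at most $j$, and $j\sigma\le\ell+\sigma$. Since $t<m$, equations (5) and (6) give
$$\begin{aligned}\sigma\sum_kk\,w(X_k)&\le\ell\,g_a(\ell)+\sigma g_a(\ell)+\delta u_a\\&\le\theta\left(t\gamma(t)+\frac{m}{\sqrt{u_a}}+\frac2m+\frac{|\gamma'(t)|}{1-4\eta}\right)=\theta\Big(1+\frac2m+o(1)\Big),\end{aligned}$$
uniformly in $t$. For large $\sigma$, this is at most $\theta(1+3/m)=\sigma b$. $\square$

## Appendix E. Proof of Lemma 6

Put $y=|D|/|R|$, $y_e=|D\cap R_e|/|R|$ and $r_e=|R_e|/|R|$. Every label has $q_e\ge1/((J+1)m^3\sigma)$, so $q_e|R|\ge M$ for large $\sigma$. By (3),
$$|y_e-q_ey|\le\eta q_e\qquad\text{and}\qquad|r_e-q_e|\le\eta q_e.$$

By averaging, each of $Z_2$ and $Z_8$ contains a maximizer of the mass of $D$ that is constant on $D$ and on $R\setminus D$. Its entries are at most $8/|R|$, so it gives $R_e$ mass $(1+O(\eta))q_e$. Subtracting these masses from the $t_e$ leaves numbers $t'_e\in[0.55q_e,1.45q_e]$ that sum to $1$.

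If $y\le1/4$, take this maximizer as $z'\in Z_8$. For large $\sigma$ we have $2y_e\le t_e'\le2r_e$. Let $z$ equal $2/|R|$ on $D$, and spread the remaining mass $t'_e-2y_e$ evenly over $R_e\setminus D$. Then $z\in Z_2$ and $z(D)=2y$, which is maximal.

If $y>1/4$, take this maximizer as $z\in Z_2$. For large $\sigma$ we have $t'_e\le8y_e$. Let $z'$ spread mass $t'_e$ evenly over $D\cap R_e$. Then $z'\in Z_8$ and $z'(D)=1$. $\square$

## Appendix F. Proof of Lemma 7

Put $\kappa=\sqrt{\pi/2}-2/m>0$, $v_a=\theta\kappa/\sqrt{u_a}$ and $v_{m+1}=0$. Define
$$x=\sum_{a=1}^m(v_a-v_{a+1})\lambda_{V_a}.$$
We claim that $x(A)\le F(A)$ for every nonempty $A\subseteq V$.

Call a block *sparse* if $|A\cap V_a|<\sigma^{-2}|V_a|$. For large $\sigma$, the sparse blocks contribute at most $v_1\sigma^{-2}\le\theta/u_m$ to $x(A)$. If all blocks are sparse, the claim follows from $F(A)\ge\theta/u_m$. Otherwise let $V_a$ be the first block that is not sparse. Then
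$$x(A)\le v_a+\theta/u_m\le g_a(2\log\sigma)\le F(A).$$
The middle inequality holds for large $\sigma$ because $\gamma(2\log\sigma/\sqrt{u_a})=\sqrt{\pi/2}-o(1)$ and $\gamma(m)\le1/m$.

By (9), the probability $p=x+\frac12\lambda_R+(\frac12-v_1)\lambda_{\{\omega\}}$ therefore belongs to $\mathcal P(\nu_0)$. With $u_0=0$,
$$H(p)\ge\sum_{a=1}^m(v_a-v_{a+1})u_a=\sum_{a=1}^mv_a(u_a-u_{a-1})=\theta\kappa\,m\sigma\sum_{a=1}^m\frac1{\sqrt a}\ge2\theta\kappa\,m\sigma(\sqrt m-1).$$
Since $\sqrt{u_m}=m^{3/2}\sigma$, this is the stated bound. $\square$
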